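# The Policy Gradient Theorem for Three Objectives: A Single-Inverse Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Shi, Wang and Tian (2022) gave one policy gradient (PG) formula for the discounted, total and average reward, covering entropy-regularized and deterministic policies. Their proof establishes a performance difference formula for each objective and then passes to a limit. We give a shorter proof. All three objectives equal $\rho_0(I-M)^{-1}r$, where $M$ is the transition matrix, possibly discounted, minus a matrix that does not depend on the policy. Differentiating this inverse once proves that the gradient exists and computes it. We also recover their performance difference formula, trajectory estimators and two approximation error theorems, and we correct a constant in the episodic bound.

## 1. Introduction

Policy gradient (PG) methods in reinforcement learning rest on one fact: the gradient of the return can be computed without differentiating the state visitation weights. Sutton et al. (1999) proved this for stochastic policies, and Silver et al. (2014) for deterministic ones. The main result of Wu et al. (2022) states it for both kinds of policy and three objectives, with entropy regularization in the stochastic case.

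Two things lengthen the existing proofs. The first is the average reward. Since $I-P$ is singular, this objective receives a separate derivation (Sutton et al., 1999; Wu et al., 2022) or is reached through a vanishing-discount limit (Wu, 2025). The second is regularity. Differentiating the Bellman equation presupposes that the value function is differentiable. Taking a limit in the performance difference formula presupposes that the visitation weights are continuous. Either fact needs its own argument.

A single change removes both steps. For the average reward, we subtract the initial distribution $\rho_0$ from every row of $P$. The powers of the new matrix tend to zero, as in the other two setups, and its derivative in the policy is unchanged. The resulting inverse is the generalized fundamental matrix of Kemeny (1981), which Xia & Glynn (2016) related to value functions. We prove from scratch the few properties we need. The paper contributes the following.

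1. We prove the unified PG theorem, including existence of the gradient, from one short lemma and one differentiation.
2. We obtain the performance difference formula and the trajectory estimators with one further line of calculation each.
3. We prove Theorems 4.2 and 4.4 of Wu et al., with three of their four bounds coming from a single matrix. Our episodic bound is sharp, and it shows that their implied constant must depend on $\alpha$.

For the discounted reward alone, differentiating an inverse is folklore, and we do not claim to shorten that case. The simplification is that the same calculation proves the whole theorem.

## 2. Problem Setup and Preliminaries

### 2.1. Markov Decision Process

**Model** Like Wu et al., we work with transition matrices on a finite state space $\mathcal S$. The transition probability is $p(s'|s,a)$, the reward is $R(s,a)$, and the initial distribution $\rho_0$ is fixed. Distributions are rows, functions are columns, and $\mathbf 1$ is the all-ones column. The norm $\|\cdot\|$ of a matrix is its largest absolute row sum.

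**Policy and Markov chain** A policy $\pi$ and a temperature $\tau\ge0$ determine

$$
P(s,s')=\mathop{\mathbb E}_{a\sim\pi(\cdot|s)}[p(s'|s,a)],\qquad
r(s)=\mathop{\mathbb E}_{a\sim\pi(\cdot|s)}[R(s,a)-\tau\log\pi(a|s)].
$$

**Parameterization** The parameter $\theta$ ranges over an open Euclidean set.

- A stochastic policy $\pi_\theta(a|s)$ has finitely many actions, is differentiable in $\theta$, and is positive if $\tau>0$.
- A deterministic policy $\mu_\theta(s)$ has Euclidean actions and is differentiable in $\theta$. Here $\tau=0$, and $R$ and $p$ are differentiable in $a$.

In both cases $P$ and $r$ are differentiable in $\theta$.

### 2.2. Objectives and Tasks

**Discounted reward** We fix $\gamma\in(0,1)$ and assume nothing about the chain.

**Total reward** This objective is used for episodic tasks.

**Assumption 2.1** (Terminal state). Under every policy, an absorbing state $z$ with zero regularized reward can be reached from every state.

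Since $z$ contributes nothing, we delete it from $\rho_0$, $r$ and $P$. For some $m$, absorption within $m$ steps has positive probability from every state. Hence $\|P^m\|<1$ and $P^k\to0$.

**Average reward** This objective is used for continuing tasks.

**Assumption 2.2** (Ergodicity). Under every policy, $P^k\to\mathbf 1d$ for some distribution $d$.

This holds for every irreducible aperiodic chain, and it implies $dP=d$.

*Table 1.* Definitions in the three setups. Unmarked sums run over $k\ge0$.

| | discounted | total | average |
|---|---|---|---|
| time weight $w_{k,T}$ | $\gamma^k$ | $1$ | $1/(T+1)$ |
| visitation $d$ | $\sum\gamma^k\rho_0P^k$ | $\sum\rho_0P^k$ | $\lim_k\rho_0P^k$ |
| value $V$ | $\sum\gamma^kP^kr$ | $\sum P^kr$ | $\sum(P^kr-J\mathbf 1)$ |
| constants $(\lambda,c)$ | $(\gamma,0)$ | $(1,0)$ | $(1,J)$ |

The objective and the action-value function are

$$
J=\lim_{T\to\infty}\sum_{k=0}^Tw_{k,T}\,\rho_0P^kr,\qquad
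Q(s,a)=R(s,a)-c+\lambda\sum_{s'}p(s'|s,a)V(s').
$$

A convergent sequence and its running averages have the same limit. Therefore, in every setup,

$$
d=\lim_{T\to\infty}\sum_{k=0}^Tw_{k,T}\,\rho_0P^k,\qquad J=dr. \tag{1}
$$

## 3. Single-Inverse Approach for PG

We use two elementary facts about matrices. If $M^k\to0$, then $I-M$ has the inverse $Z=\sum_kM^k$. If, in addition, $M$ is differentiable in $\theta$, then so is $Z$, and $\partial Z=Z(\partial M)Z$ for each partial derivative $\partial$.

### 3.1. One Derivation for All Objectives

**A common representation** Define

$$
M=\begin{cases}\lambda P&\text{for the discounted and total reward,}\\ P-\mathbf 1\rho_0&\text{for the average reward.}\end{cases}
$$

**Lemma 3.1.** *The inverse $Z=(I-M)^{-1}$ exists, and*

$$
\rho_0Z=d,\qquad Zr=V+b\mathbf 1,
$$

*where the scalar $b$ is zero for the discounted and total reward.*

*Proof.* For the discounted and total reward, $M^k\to0$, and the two identities are the definitions of $d$ and $V$.

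For the average reward, $M\mathbf 1=0$. Hence $M^{k+1}=MP^k\to M\mathbf 1d=0$, and $Z$ exists. The first identity follows from $d(I-M)=d-dP+\rho_0=\rho_0$. Put $v=Zr$. Then $\rho_0v=dr=J$, so the equation $(I-M)v=r$ reads $r-J\mathbf 1=v-Pv$. The series defining $V$ therefore telescopes:

$$
V=\sum_{k\ge0}(P^kv-P^{k+1}v)=v-(dv)\mathbf 1.\qquad\square
$$

**Theorem 3.2** (Unified PG). *In each of the three setups, $J$ is differentiable in $\theta$. For stochastic and deterministic policies, respectively,*

$$
\nabla J=\sum_sd(s)\sum_a\nabla_\theta\pi(a|s)\big(Q(s,a)-\tau\log\pi(a|s)\big), \tag{2}
$$

$$
\nabla J=\sum_sd(s)\,\nabla_\theta\mu(s)\,\nabla_aQ(s,a)\big|_{a=\mu(s)}. \tag{3}
$$

*The logarithmic term is omitted when $\tau=0$.*

*Proof.* By (1) and Lemma 3.1, $J=\rho_0Zr$, which is differentiable. In every setup $\partial M=\lambda\,\partial P$, so

$$
\partial J=\rho_0Z\big[\partial r+(\partial M)Zr\big]=d\big[\partial r+\lambda(\partial P)V\big]. \tag{4}
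$$

The term $b\mathbf 1$ drops out because it occurs only for the average reward, where $P\mathbf 1=\mathbf 1$ gives $(\partial P)\mathbf 1=0$.

For a stochastic policy, entry $s$ of the last bracket is

$$
\sum_a\partial\pi(a|s)\big(Q(s,a)-\tau\log\pi(a|s)+c-\tau\big).
$$

Since $\sum_a\partial\pi(a|s)=0$, this gives (2). For a deterministic policy, the chain rule shows that the entry is $\partial\mu(s)\cdot\nabla_aQ(s,a)|_{a=\mu(s)}$. This gives (3). $\square$

**Performance difference** The proof above did not need Proposition 3.1 of Wu et al. That proposition is the finite-difference version of (4). Let primes on $J,d,r,P,M$ refer to a second policy $\pi'$, and write

$$
(\pi'\circ Q)(s)=\mathop{\mathbb E}_{a\sim\pi'(\cdot|s)}[Q(s,a)-\tau\log\pi'(a|s)],
$$

so that $\pi'\circ Q=r'-c\mathbf 1+\lambda P'V$.

**Proposition 3.3** (Performance difference). *For any two policies and each of the three objectives,*

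$$
J'-J=\sum_sd'(s)\big[(\pi'\circ Q)(s)-(\pi\circ Q)(s)\big].
$$

*Proof.* Let $v=Zr$. Lemma 3.1 gives $J=\rho_0v=d'(I-M')v$. Since $v=r+Mv$,

$$
J'-J=d'\big[r'-r+(M'-M)v\big]=d'\big[r'-r+\lambda(P'-P)V\big],
$$

where $b\mathbf 1$ drops out as before. The last bracket is $\pi'\circ Q-\pi\circ Q$. $\square$

### 3.2. PG Estimates from Trajectories

For stochastic and deterministic policies, respectively, define

$$
G(s,a)=\nabla_\theta\log\pi(a|s)\big(Q(s,a)-\tau\log\pi(a|s)\big),\qquad
G(s,a)=\nabla_\theta\mu(s)\nabla_aQ(s,a).
$$

Let $g(s)$ be the mean of $G(s,a)$ under the policy. Then Theorem 3.2 says that $\nabla J=\sum_sd(s)g(s)$. Actions with $\pi(a|s)=0$ do not affect this, since $\theta$ then minimizes $\pi(a|s)$ and $\nabla_\theta\pi(a|s)=0$.

**Corollary 3.4** (Temporal PG). *Along a trajectory started from $\rho_0$, let $\hat G_k$ be integrable random vectors with $\mathbb E[\hat G_k\mid s_k,a_k]=G(s_k,a_k)$. In episodic tasks, both $G$ and $\hat G_k$ are set to zero at $z$. Then*

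$$
\nabla J=\lim_{T\to\infty}\mathbb E\Big[\sum_{k=0}^Tw_{k,T}\hat G_k\Big]. \tag{5}
$$

*For the discounted and total reward, if also $\mathbb E[\,|\hat G_k|\mid s_k]\le K$ for a constant $K$ and all $k$, then $\nabla J=\mathbb E\big[\sum_{k\ge0}\lambda^k\hat G_k\big]$.*

*Proof.* We have $\mathbb E\hat G_k=\sum_s(\rho_0P^k)(s)g(s)$, so (5) follows from (1). Under the additional hypothesis, $\sum_k\lambda^k\mathbb E|\hat G_k|\le Kd\mathbf 1<\infty$, and Fubini's theorem applies. $\square$

Taking $\hat G_k=G(s_k,a_k)$ gives the temporal formulae of Wu et al. Replacing $Q$ in the stochastic $G$ by a conditionally unbiased estimate gives their eqns. (10)–(12).

The moment bound holds for the exact $G$. It also holds for the Monte Carlo returns of REINFORCE (Williams, 1992), whose conditional law given $(s_k,a_k)$ is integrable and independent of $k$. Section 5.3 shows that it cannot simply be omitted.

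## 4. Analysis of the Discounted Approximation

We now bound the error of using a discount factor $\gamma$ in an undiscounted task. Subscripts indicate the setup. Let $\Pi=\lim_kP^k$, which is $0$ in episodic tasks and $\mathbf 1d_{\rm av}$ in continuing tasks. Define

$$
\Delta=\sum_{k\ge0}(1-\gamma^k)(P^k-\Pi).
$$

This series converges absolutely under either assumption below. Subtracting the series in Table 1 gives

$$
d_{\rm tot}-d_\gamma=\rho_0\Delta,\qquad
V_{\rm tot}-V_\gamma=\Delta r,\qquad
V_{\rm av}-V_\gamma=\Delta r-\frac{J_{\rm av}}{1-\gamma}\mathbf 1. \tag{6}
$$

The first two identities are over the nonterminal states.

### 4.1. Episodic Tasks

**Assumption 4.1.** For some integer $m\ge1$ and some $\alpha\in(0,1)$, the probability of surviving $m$ steps is at most $\alpha$ from every state. Equivalently, $\|P^m\|\le\alpha$.

**Theorem 4.2** (Episodic tasks). *Under Assumption 4.1,*

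$$
\|d_{\rm tot}-d_\gamma\|_\infty\le\|d_{\rm tot}-d_\gamma\|_1\le\varepsilon,\qquad
\|V_{\rm tot}-V_\gamma\|_\infty\le\varepsilon\|r\|_\infty,
$$

*where*

$$
\varepsilon=\sum_{k\ge0}(1-\gamma^k)\alpha^{\lfloor k/m\rfloor}\le\frac{m(1-\gamma^m)}{(1-\alpha)(1-\alpha\gamma^m)}. \tag{7}
$$

*Proof.* Since $\|P^k\|\le\alpha^{\lfloor k/m\rfloor}$, we have $\|\Delta\|\le\varepsilon$, and (6) gives both bounds. Grouping the terms into blocks of length $m$ gives $\varepsilon\le m\sum_{t\ge0}(1-\gamma^{(t+1)m})\alpha^t$, which is the right side of (7). $\square$

*Remark.* Wu et al. state the bound as $O\big(\frac{m\alpha(1-\gamma^m)}{(1-\alpha)(1-\alpha\gamma^m)}\big)$. Eqn. (7) proves this with implied constant $1/\alpha$, times $\|r\|_\infty$ for the values. No constant independent of $\alpha$ works, as Section 5.2 shows. The extra factor $\alpha$ arises in their proof from replacing $1-\gamma^k$ by its smallest value on each block.

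### 4.2. Continuing Tasks

**Assumption 4.3** (Geometric ergodicity). For some $C>0$ and $\beta\in(0,1)$, we have $\|P^k-\mathbf 1d_{\rm av}\|\le C\beta^k$ for all $k\ge0$.

This is the assumption of Wu et al., with their maximum over $s$ taken over starting states. Their total variation norm equals the $\ell_1$ norm. We write $sp(f)=\max f-\min f$.

**Theorem 4.4** (Continuing tasks). *Under Assumption 4.3,*

$$
\|(1-\gamma)d_\gamma-d_{\rm av}\|_1\le\frac{C(1-\gamma)}{1-\beta\gamma},\qquad
sp(V_{\rm av}-V_\gamma)\le\frac{C\beta(1-\gamma)}{(1-\beta)(1-\beta\gamma)}\,sp(r).
$$

*Proof.* For the first bound we follow Wu et al. and take norms in

$$
(1-\gamma)d_\gamma-d_{\rm av}=(1-\gamma)\sum_{k\ge0}\gamma^k\rho_0(P^k-\Pi).
$$

For the second, choose $\kappa$ with $\|r-\kappa\mathbf 1\|_\infty=sp(r)/2$. Since $\Delta\mathbf 1=0$, eqn. (6) gives

$$
sp(V_{\rm av}-V_\gamma)=sp\big(\Delta(r-\kappa\mathbf 1)\big)\le\|\Delta\|\,sp(r)\le C\,sp(r)\sum_{k\ge0}(1-\gamma^k)\beta^k.
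$$

Summing the two geometric series gives the stated bound. $\square$

## 5. Examples

The following examples are computed exactly, with $\tau=0$.

### 5.1. Continuing Task with Two States

The chain starts in state 1, moves from 1 to 2 with probability $\theta\in(0,1)$, and moves back with probability $q\in(0,1)$. The actions in state 1 are to move or to stay. With $r=(0,1)^\top$,

$$
M=\begin{pmatrix}-\theta&\theta\\q-1&1-q\end{pmatrix},\qquad
Z=\frac1{\theta+q}\begin{pmatrix}q&\theta\\q-1&1+\theta\end{pmatrix}.
$$

The first row of $Z$ is the stationary distribution. Eqn. (4) gives $\partial J=q/(\theta+q)^2$, which agrees with $J=\theta/(\theta+q)$.

At $T=0$, the expectation in (5) is $1/(\theta+q)\ne\partial J$. The limit is therefore needed, contrary to the remark following eqn. (11) of Wu et al.

### 5.2. Episodic Task on a Cycle

The chain starts at $0$ and moves deterministically through $0,1,\dots,m-1$. It then returns to $0$ with probability $\alpha$ and otherwise terminates. Assumption 4.1 holds, and the survival probability at time $k$ is $\alpha^{\lfloor k/m\rfloor}$. With $r=\mathbf 1$, the $\ell_1$ visitation error and the value error both equal $\varepsilon$. Thus Theorem 4.2 is sharp.

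Now take $m=2$ and $\alpha\le1/2$. The term $k=1$ makes both $\ell_\infty$ errors at least $1-\gamma$. The expression inside the $O(\cdot)$ of Wu et al. is at most $16\alpha(1-\gamma)$. Its implied constant must therefore be at least $1/(16\alpha)$.

### 5.3. Episodic Task with Growing Noise

Take one nonterminal state, zero rewards, and two equally likely actions with scores $\sigma_k=\partial\log\pi(a_k|s_k)=\pm1$. Each step is the last with probability $1/2$, independently of the action. Let $\hat Q_k=\sigma_k2^k$ on the last step and $\hat Q_k=-\sigma_k2^k$ on earlier steps.

These estimates are conditionally unbiased for $Q=0$. However, $\sum_k\sigma_k\hat Q_k=1$ on every episode, while $\nabla J=0$. Summing over a whole episode thus requires an integrability condition, which Wu et al. leave implicit.

## 6. Related Works

**Proofs of the PG theorem** Sutton et al. (1999) differentiate the Bellman equation. The perturbation approach goes back to Schweitzer (1968) and Cao & Chen (1997), and the discounted performance difference formula appears in Kakade & Langford (2002). Wu et al. (2022) and Wu (2025) use this approach for all three objectives. Nachum & Dai (2020) derive the gradient from a Lagrangian. Table 2 lists the steps these routes need and ours avoids.

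*Table 2.* Steps absent from the proof of Theorem 3.2.

| Route | Steps needed for a complete proof |
|---|---|
| Sutton et al. (1999) | A derivation per objective, and a separate argument that $V$ is differentiable |
| Baxter & Bartlett (2001), average reward | A separate argument that $d$ is differentiable, since the inverted matrix $I-P+\mathbf 1d$ contains $d$ |
| Nachum & Dai (2020) | Linear programming duality and Danskin's theorem |
| Wu et al. (2022) | Three performance difference proofs, continuity of $d$, and a limit of a relative entropy term |
| Wu (2025) | The discounted performance difference formula, Abel's theorem, convergence of advantages as $\gamma\uparrow1$, and continuity of $d$ |

**Fundamental matrices** The identities in Lemma 3.1 are known. Kemeny (1981) showed that $d=u(I-P+\mathbf 1u)^{-1}$ for any row $u$ with $u\mathbf 1=1$; see also Hunter (1983). Xia & Glynn (2016), the closest earlier work, showed that the same inverse yields the value function normalized by $uv=J$. Their aim was to compute these quantities. Kumar et al. (2024) use a related policy-independent projection to study smoothness of the average reward. Our step is to take $u=\rho_0$, so that all three objectives have the same form and one differentiation proves the unified theorem.

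**Discounting errors** Nota & Thomas (2020) analyzed the effect of omitting $\gamma^k$ from the estimator (5). Wang et al. (2025) bound the mismatch between normalized visitation distributions. Theorem 4.2 concerns the unnormalized counts studied by Wu et al.

**Other models** Silver et al. (2014) treat continuous state spaces, and Lee & Ryu (2026) treat multichain average-reward problems. Both settings lie outside the theorem proved here.

## 7. Conclusion

Subtracting $\mathbf 1\rho_0$ from an ergodic transition matrix gives the average reward the same form as the discounted and total reward, namely $\rho_0(I-M)^{-1}r$. The unified PG theorem is the derivative of this expression. In $\partial Z=Z(\partial M)Z$, the left factor produces the visitation weights and the right factor produces the value function.

## References

Baxter, J. and Bartlett, P. L. Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15:319–350, 2001.

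Cao, X.-R. and Chen, H.-F. Perturbation realization, potentials, and sensitivity analysis of Markov processes. *IEEE Transactions on Automatic Control*, 42(10):1382–1393, 1997.

Hunter, J. J. *Mathematical Techniques of Applied Probability, Volume 2*. Academic Press, 1983.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, 2002.

Kemeny, J. G. Generalization of a fundamental matrix. *Linear Algebra and its Applications*, 38:193–206, 1981.

Kumar, N., Murthy, Y., Shufaro, I., Levy, K. Y., Srikant, R., and Mannor, S. On the global convergence of policy gradient in average reward Markov decision processes. arXiv:2403.06806, 2024.

Lee, J. and Ryu, E. K. Policy gradient algorithms in average-reward multichain MDPs. arXiv:2602.18003, 2026.

Nachum, O. and Dai, B. Reinforcement learning via Fenchel-Rockafellar duality. arXiv:2001.01866, 2020.

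Nota, C. and Thomas, P. S. Is the policy gradient a gradient? In *International Conference on Autonomous Agents and Multiagent Systems*, pp. 939–947, 2020.

Schweitzer, P. J. Perturbation theory and finite Markov chains. *Journal of Applied Probability*, 5(2):401–413, 1968.

Silver, D., Lever, G., Heess, N., Degris, T., Wierstra, D., and Riedmiller, M. Deterministic policy gradient algorithms. In *International Conference on Machine Learning*, pp. 387–395, 2014.

Sutton, R. S., McAllester, D. A., Singh, S. P., and Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. In *Advances in Neural Information Processing Systems*, pp. 1057–1063, 1999.

Wang, W., Zhou, X., He, J., and Duan, X. Analysis of on-policy policy gradient methods under the distribution mismatch. arXiv:2503.22244, 2025.

Williams, R. J. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8(3):229–256, 1992.

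Wu, S. Policy optimization algorithms in a unified framework. arXiv:2504.03328, 2025.

Wu, S., Shi, L., Wang, J., and Tian, G. Understanding policy gradient algorithms: A sensitivity-based approach. In *International Conference on Machine Learning*, PMLR 162, 2022.

Xia, L. and Glynn, P. W. A generalized fundamental matrix for computing fundamental quantities of Markov systems. arXiv:1604.04343, 2016.
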